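# The VC Dimension of Trees and Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees and their ensembles are the standard classifiers for data tables with ordered features, yet the order of growth of their VC dimension has remained unknown. We determine it with the idea behind the scaling dimension of Ganter, Hanika and Hirth, namely that a feature is the same thing as a chain of extents. On $d\ge2$ real features, ensembles of $T$ trees with $N$ splits each have VC dimension $\Theta(NT\log d+(N-1)T\log T)$. This holds for majority votes, for boosted trees, and for every prescribed tree shape. A single tree thus has dimension $\Theta(N\log d)$, so the known bound $O(N\log(Nd))$ is not tight. For a single tree we also find the second-order term: the dimension is $N\log_2d+(1+o(1))N\log_2\log_2d$ as $N,d\to\infty$.

**Keywords:** VC Dimension, Decision Trees, Random Forests, Boosting, Scaling Dimension, Chain Covers

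## 1 Introduction

The number of examples needed to learn a class of classifiers is governed by its VC dimension [2]. For decision trees, random forests [4] and boosted trees [10, 11] on real-valued features, this number is poorly understood. Trees with one split have been settled exactly [13, 15]. For $N$ splits and $d$ features, the best closed-form upper bound is $O(N\log(Nd))$, due to Leboeuf, LeBlanc and Marchand [15]. Recent work still relies on it [7, 16], and [7] records the true value as unknown. The lower bounds in [15, 19] are at most of order $N\log d$, and smaller for unbalanced trees. For ensembles of $T$ trees, the general estimate of Freund and Schapire [10] multiplies the dimension by $O(T\log T)$, while a direct count of thresholds gives $O(NT\log(NTd))$. The question is which of the three logarithms, of $N$, of $T$ and of $d$, are really there.

We answer it with the help of the *scaling dimension* of Ganter, Hanika and Hirth [12]. They ask how many ordered features are needed to derive a given formal context, and they reduce this to covering its irreducible extents by *chains*. We use the reduction in the opposite direction: we design a family of sets that is good for shattering and then count its chains. It turns out that $\log N$ is never needed, that every split contributes $\log d$, and that every split other than a root contributes a further amount of order $\log T$. For a single tree, random chains show that our upper bound is correct up to and including its second term. As a by-product we obtain the order of the VC dimension of threshold networks with one hidden layer and two or three inputs.

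## 2 Classifiers derived from data tables

A tree never computes with the entries of a data table. It only compares them with thresholds, so all it can see of a column is the order that the column puts on the objects. This section makes that observation precise. Throughout, $\log$ has base two, $[n]:=\{1,\dots,n\}$, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Trees and forests

A **shape** $\tau$ is a rooted tree in which every inner node has a left and a right child. The inner nodes are called **splits**. A shape with $N$ splits has $N+1$ leaves.

A **tree** on $\mathbb R^d$ is a shape with a **test** $x_i<\theta$ at every split and a real value at every leaf. A point moves left when it passes a test and right otherwise, and it receives the value of the leaf it reaches. In a **classification tree** all values are $\pm1$. A **forest** is a sum $f$ of $T$ trees. It gives $x$ the label $\operatorname{sgn}f(x)$, where $\operatorname{sgn}0:=+1$. A finite set is **shattered** by a class of forests if the class produces all its labelings.

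**Definition 1 (Dimensions of Forests).** The **VC dimension** $\operatorname{vc}(d,N,T)$ is the largest size of a subset of $\mathbb R^d$ shattered by forests of $T$ classification trees with $N$ splits each. We write $\operatorname{vc}_\tau(d,T)$ if all trees must have the shape $\tau$. The **pseudo-dimension** $\operatorname{pdim}(d,N,T)$ is the largest $m$ for which there are points $g_1,\dots,g_m$ and reals $b_1,\dots,b_m$ such that $(\operatorname{sgn}(f(g_j)-b_j))_{j\in[m]}$ takes all $2^m$ values as $f$ ranges over the forests of $T$ trees with $N$ splits each.

For a shape $\tau$ with $N$ splits we have
$$\operatorname{vc}_\tau(d,T)\le\operatorname{vc}(d,N,T)\le\operatorname{pdim}(d,N,T).$$
The middle term belongs to majority votes. Weighted votes and gradient boosted trees have real leaf values, so their VC dimensions lie between the last two terms. Splits may be redundant, and therefore "$N$ splits" includes "at most $N$ splits".

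### 2.2 From chains to features

It is shown in [12] that the ordinal scaling dimension of a finite formal context is the width of its ordered set of meet-irreducible extents. The proof turns every chain of a chain cover into one column of a data table. We need this construction in the following form.

**Definition 2.** A **test family** on a finite set $G$ of **objects** is a family $\mathcal F$ of subsets of $G$, that is, the attribute extents of a formal context $(G,\mathcal F,\in)$. Its **width** is the least number of $\subseteq$-chains that cover it. An **$\mathcal F$-tree** is defined like a tree, with tests of the form $g\in A$ for $A\in\mathcal F$.

**Proposition 1 (Chains as Features).** *The number $\operatorname{vc}_\tau(d,T)$ is the largest size of a set $G$ that is shattered by forests of $T$ classification $\mathcal F$-trees of shape $\tau$, for some test family $\mathcal F$ of width at most $d$. The same holds for $\operatorname{vc}(d,N,T)$ when all shapes with $N$ splits are allowed.*

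*Proof.* On a finite set $G\subseteq\mathbb R^d$, the sets $\{g\in G\mid g_i<\theta\}$ form one chain for each $i$. Conversely, let $A_1\subset\dots\subset A_k$ be the $i$-th chain in a cover of $\mathcal F$. Define the $i$-th feature $g_i$ of an object $g$ as the number of members of this chain that do not contain $g$. Then $A_j=\{g\mid g_i<j\}$, so every $\mathcal F$-tree becomes a tree on $\mathbb R^d$ of the same shape. If $G$ is shattered, then different objects must receive different points. $\square$

**Remark:** A split uses a test together with its negation. A tree therefore sees each chain together with the complements of its members, which is essentially an *extent ladder* in the sense of [12].

By the theorems of Sperner and Dilworth [6], the power set of $[r]$ has width $\binom r{\lfloor r/2\rfloor}$. One split can thus divide about $\log d$ objects in every possible way. This is the mechanism behind the known results on trees with one split [13, 15].

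## 3 Shatterability

Our task is to find the largest sets that can be shattered over a test family of given width. The point of departure is the following result.

**Theorem 1 (Leboeuf, LeBlanc and Marchand [15]).** *The number $\operatorname{vc}(d,1,1)$ is the largest $m$ with $\binom m{\lfloor m/2\rfloor}\le2d$. For every shape $\tau$ with $N$ splits, $\operatorname{vc}_\tau(d,1)=O(N\log(Nd))$.*

The term $\log N$ arises when each split is allowed $m$ thresholds on $m$ objects. However, a member of a chain is determined by its cardinality, and the cardinalities of all leaves together add up to only $m$. The recursive bound in [15] already sums over the number of objects sent to the left, and guillotine partitions are counted in a similar way in [1]. We apply the observation to the whole tree at once.

**Lemma 1.** *Number the leaves of each tree from left to right. On $m$ points of $\mathbb R^d$, the trees of a fixed shape with $N$ splits induce at most $d^N\binom{m+N}N$ maps from points to leaves. All shapes with $N$ splits together induce at most $(4d)^N\binom{m+N}N$ such maps.*

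*Proof.* Record the feature of each split and the number of points in each leaf. There are at most $d^N\binom{m+N}N$ records. We reconstruct the map from its record, starting at the root. Suppose that the set of points reaching a split is known. The subsets that the recorded feature can send to the left form a chain. The cardinality of the correct subset is the sum of the leaf sizes in the left subtree, and this determines it. Finally, there are at most $4^N$ shapes. $\square$

From now on let $d\ge2$ and $N,T\ge1$, and put
$$\lambda:=\log d+\Bigl(1-\frac1N\Bigr)\log T\ \ge\ 1 .$$

**Proposition 2 (Upper Bound).** *We have*
$$\operatorname{vc}(d,N,T)\le NT(\lambda+\log\lambda+14),\qquad \operatorname{pdim}(d,N,T)\le NT(\lambda+3\log\lambda+23).$$

*Proof.* Let $m=uNT$ be the dimension in question. We may assume $u\ge2$. Since $\binom{m+N}N\le(e(uT+1))^N$, Lemma 1 bounds the number of leaf maps by $P:=(8eduT)^N$, and $P\ge T$. The order of the trees in a forest is irrelevant. The number of multisets of $T$ leaf maps is at most
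$$\Bigl(\frac{e(P+T)}T\Bigr)^T\le(2e)^T(8edu)^{NT}\,T^{(N-1)T}.$$

Fix such a multiset. The forest is then a linear function of its $(N+1)T\le2NT$ leaf values. For classification trees these values can be chosen in at most $4^{NT}$ ways. For real values, recall that a vector space of functions of dimension at most $D$ has pseudo-dimension at most $D$. By Sauer's lemma it produces at most $(em/D)^D$ sign patterns against fixed reals $b_1,\dots,b_m$ when $m\ge D$ [2]. With $D=2NT$ this is $(eu/2)^{2NT}$.

All $2^m$ patterns must occur. Taking logarithms and dividing by $NT$ gives
$$u\le\lambda+\log u+9\qquad\text{and}\qquad u\le\lambda+3\log u+8,$$
respectively. Since $3\log u\le u/2+6$, both imply $u\le2\lambda+30\le32\lambda$. Substituting this on the right-hand sides gives the claims. $\square$

The lower bound is harder. A forest has information that its trees do not have individually. If the trees are sorted by their thresholds at a split, and again by their thresholds at a child of that split, then the two orders differ by a permutation. We shall store of the order of $T\log T$ labels in this permutation. For a permutation $\pi$ of $[K]$ let
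$$F_\pi(a,b):=|\{i\le a\mid\pi(i)\le b\}|.$$

**Lemma 2.** *For every $K\ge1$ there is a set $S_K\subseteq[K-1]^2$ with $|S_K|\ge\frac12(K\log K-K+1)$ and the following property. For every $y:S_K\to\{\pm1\}$ there are permutations $\pi,\rho$ of $[K]$ with $F_\pi-F_\rho=y$ on $S_K$.*

When $K$ is a power of two, the permutations below are the binary nets of discrepancy theory. In that case the lemma is essentially contained in the proof by Ellenberg, Libedinsky, Plaza, Simental and Williamson [8] that these nets form a hypercube in the Bruhat order. We include a short proof for all $K$.

*Proof.* We construct $S_K$ together with a function $\psi_K$ such that, for every $\beta:S_K\to\{0,1\}$, some permutation satisfies $F_\pi=\psi_K+\beta$ on $S_K$. Applying this to $(1+y)/2$ and to $(1-y)/2$ gives $\pi$ and $\rho$.

Let $S_1:=\emptyset$. For $K\ge2$ put $k:=\lfloor K/2\rfloor$ and $k':=K-k$. Take permutations $\pi_0$ of $[k]$ and $\pi_1$ of $[k']$, and bits $\beta_1,\dots,\beta_k$. For $i\in[k]$ let $\pi$ map $\{2i-1,2i\}$ onto $\{\pi_0(i),k+\pi_1(i)\}$, with $\pi(2i-1)=\pi_0(i)$ exactly if $\beta_i=1$. If $K$ is odd, put $\pi(K):=k+\pi_1(k')$. For $i,a,b\in[k]$ and $b'\in[k']$ we get
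$$F_\pi(2i-1,k)=i-1+\beta_i,\quad F_\pi(2a,b)=F_{\pi_0}(a,b),\quad F_\pi(2a,k+b')=a+F_{\pi_1}(a,b').$$
The bits, $\pi_0$ and $\pi_1$ can be chosen independently. Hence the disjoint union
$$S_K:=\{(2i-1,k)\mid i\in[k]\}\cup\{(2a,b)\mid(a,b)\in S_k\}\cup\{(2a,k+b')\mid(a,b')\in S_{k'}\}$$
has the required property. By induction and the convexity of $x\log x$,
$$|S_K|\ge\tfrac12(K-1)+\tfrac12\bigl(K\log(K/2)-K+2\bigr)=\tfrac12(K\log K-K+1).\qquad\square$$

The next construction gives every split of every tree a block of objects of its own. For sums of trees with one split, the use of such blocks is a textbook device [18, Chapter 10]. At the same time, the construction stores permutations on all $N-1$ edges between splits.

**Proposition 3 (Lower Bound).** *Let $\tau$ be any shape with $N$ splits. Let $r$ be the largest integer with $\binom r{\lfloor r/2\rfloor}\le\lfloor d/2\rfloor$, let $K:=\lfloor T/2\rfloor$, and put $S_0:=\emptyset$. Then*
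$$\operatorname{vc}_\tau(d,T)\ge NTr+(N-1)|S_K|.$$

*Proof.* We draw $\tau$ in the plane, derive a test family from the drawing, and apply Proposition 1.

*The drawing.* Give a split $w$ the axis $\operatorname{ax}(w):=1$ if its depth is even and $\operatorname{ax}(w):=2$ otherwise. The root has the cell $\mathbb R^2$. Going downwards, choose for each split $w$ a number $c_w$ in the projection of its cell to $\operatorname{ax}(w)$. The parts of the cell with $x_{\operatorname{ax}(w)}<c_w$ and with $x_{\operatorname{ax}(w)}>c_w$ are the cells of the left and the right child. All cells are open rectangles, so the $c_w$ can be taken nonzero and pairwise different. Choose $\eta>0$ so small that the intervals $[c,c+\eta(T+1)]$, for $c=0$ and for all $c=c_w$, are pairwise disjoint.

Let $w$ be a split with parent $v$. For $s,t\in[0,T+1]$ let $z_w(s,t)$ be the point with coordinate $c_v+\eta s$ on $\operatorname{ax}(v)$ and coordinate $c_w+\eta t$ on $\operatorname{ax}(w)$. If $w$ is the root, use $0$ in place of $c_v$ and $2$ in place of $\operatorname{ax}(v)$. Consider trees of shape $\tau$ whose test at each split $u$ is
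$$x_{\operatorname{ax}(u)}<c_u+\eta j_u\qquad\text{with } j_u\in[T].$$
We call $j_u$ the *slot* of the tree at $u$.

For $u\notin\{v,w\}$, the choice of $\eta$ ensures that $z_w(s,t)$ passes this test exactly if $z_w(0,0)$ satisfies $x_{\operatorname{ax}(u)}<c_u$. If $w$ is not the root, then $z_w(0,0)$ lies in the cell of $v$, because the cells of $v$ and $w$ have the same projection to $\operatorname{ax}(w)$. Hence $z_w(s,t)$ reaches $v$ and ends in one of three leaves, which depend neither on $s,t$ nor on the slots. It ends in $\ell_w^0$ if $v$ sends it away from $w$. Otherwise it ends in $\ell_w^-$ or $\ell_w^+$, according to whether $w$ sends it left or right. For the root only the last two cases occur.

The pair $\{\ell_w^-,\ell_w^+\}$ joins the left and the right subtree of $w$. By induction on the shape, these $N$ pairs form a spanning tree on the leaves. It is bipartite, so there are leaf values $\sigma(\ell)=\pm1$ with
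$$\sigma_w:=\sigma(\ell_w^-)=-\sigma(\ell_w^+)\qquad\text{for every split }w.$$

*The test family.* There are two kinds of objects.

- For each split $w$, each $j\in[T]$ and each $i\in[r]$ there is a *block object* $(w,j,i)$. It is located at $z_w(T+1,j)$ if $w$ is a right child and at $z_w(0,j)$ otherwise. It therefore reaches $w$ whatever the slots are.
- For each split $w$ other than the root and each $(a,b)\in S_K$ there is a *crossing object*, located at $z_w(2a+\frac12,2b+\frac12)$.

Their number is $NTr+(N-1)|S_K|$. For a split $w$, a slot $j$ and $A\subseteq[r]$, let $E(w,j,A)$ consist of all objects whose coordinate on $\operatorname{ax}(w)$ is below $c_w+\eta j$, together with the objects $(w,j,i)$ for $i\in A$. Used at $w$, this test agrees with the geometric test of slot $j$ on all objects outside the block $(w,j,\cdot)$.

Cover the power set of $[r]$ by $\lfloor d/2\rfloor$ chains. Fix one of these chains and one axis. The corresponding sets $E(w,j,A)$ form a chain, ordered first by the number $c_w+\eta j$ and then by $A$. So the family of all $E(w,j,A)$ has width at most $2\lfloor d/2\rfloor\le d$.

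*The forest.* Let $y$ be a labeling of the objects. We use $K$ *positive* trees with leaf values $\sigma$ and $K$ *negative* trees with leaf values $-\sigma$. If $T$ is odd, there is one extra positive tree, which takes slot $T$ at every split.

Put $\varepsilon_w:=1$ if $T$ is odd and $\varepsilon_w:=\sigma_w$ if $T$ is even. Give slot $j$ at $w$ the sign $\varepsilon_w(-1)^{j-1}$. We shall choose permutations $\pi_w,\rho_w$ of $[K]$ for every split $w$. At $w$, the $i$-th positive tree takes the positive slot in $\{2\pi_w(i)-1,2\pi_w(i)\}$, and the $i$-th negative tree takes the negative slot in $\{2\rho_w(i)-1,2\rho_w(i)\}$. Whatever the permutations are, every slot is taken by exactly one tree, and this tree has the sign of the slot.

*Labels of block objects.* Consider $(w,j,i)$. The trees with a slot $j'>j$ at $w$ send it left, and those with $j'<j$ send it right. Their values add up to
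$$\varepsilon_w\sigma_w\Bigl(\sum_{j<j'\le T}(-1)^{j'-1}-\sum_{1\le j'<j}(-1)^{j'-1}\Bigr).$$
The bracket is $0$ for odd $T$ and $-1$ for even $T$, and so is the whole expression. In both cases the label given by the forest equals the value of the one tree in slot $j$. That tree uses a test $E(w,j,A)$. Its value is $\varepsilon_w(-1)^{j-1}\sigma_w$ for $i\in A$ and the opposite for $i\notin A$. We choose $A$ so that it agrees with $y$ on the block.

*Labels of crossing objects.* These do not depend on the sets $A$. At the root take identity permutations. For a split $w$ with parent $v$ put $\pi_w:=\pi\circ\pi_v$ and $\rho_w:=\rho\circ\rho_v$, where $\pi,\rho$ are still to be chosen for this $w$.

Consider the crossing object of $w$ and $(a,b)$, and a tree other than the extra one. Let $\xi,\zeta\in\{0,1\}$ indicate that the object fails the tests of this tree at $v$ and at $w$, respectively. The $\sigma$-value of the leaf reached is a function of $(\xi,\zeta)$. It takes one sign at three arguments and the other sign at the fourth, because $\sigma(\ell_w^-)\ne\sigma(\ell_w^+)$. It is therefore of the form
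$$\alpha_0+\alpha_1\xi+\alpha_2\zeta+2\chi\,\xi\zeta\qquad\text{with }\chi=\pm1,$$
where the coefficients depend only on $w$.

For the $i$-th positive tree, $\xi=1$ means $\pi_v(i)\le a$, and $\zeta=1$ means $\pi(\pi_v(i))\le b$. The $K$ positive trees hence contribute
$$\alpha_0K+\alpha_1a+\alpha_2b+2\chi F_\pi(a,b).$$
The negative trees contribute minus this expression with $\rho$ in place of $\pi$. The sum is $2\chi(F_\pi(a,b)-F_\rho(a,b))$. By Lemma 2 we can choose $\pi,\rho$ so that it equals $2y$ on all crossing objects of $w$. The extra tree cannot change its sign. $\square$

**Theorem 2 (VC Dimension of Forests).** *Let $d\ge2$ and $N,T\ge1$, and let $\tau$ be any shape with $N$ splits. Each of $\operatorname{vc}_\tau(d,T)$, $\operatorname{vc}(d,N,T)$ and $\operatorname{pdim}(d,N,T)$ is*
$$\Theta\bigl(NT\log d+(N-1)T\log T\bigr).$$
*More precisely, each of them is at least*
$$NT\log d+\tfrac14(N-1)T\log T+\tfrac12NT\log\log d-O(NT)$$
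*and at most*
$$NT\log d+(N-1)T\log T+3NT\log\lambda+23NT.$$
*In particular, they equal $(1+o(1))NT\log d$ as $d\to\infty$, provided that $N=1$ or $\log T=o(\log d)$.*

*Proof.* The upper bound is Proposition 2, and it is $O(NT\lambda)$. For the lower bound we evaluate Proposition 3. By the maximality of $r$, the middle binomial coefficient of $r+1$ exceeds $d/2$. This coefficient is at most $2^r$ and at most $2^{r+1}/\sqrt{r+1}$. The first estimate gives $r+1>\log d$, and then the second gives $r\ge\log d+\frac12\log\log d-2$. Lemma 2 gives $|S_K|\ge\frac14T\log T-O(T)$. This proves the stated lower bound, which is at least $\frac14NT\lambda-O(NT)$. Since $r\ge1$, the dimensions are also at least $NT$. The two estimates together give $\Omega(NT\lambda)$. $\square$

The assumption $d\ge2$ cannot be dropped. On a single feature a forest is a step function with at most $NT$ jumps, so its VC dimension is at most $NT+1$.

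Lemma 2 also applies to neural networks. Csikós, Kupavskii and Mustafa [5], building on a construction that goes back to Pach and Tardos [17], showed that unions of $h$ halfspaces in $\mathbb R^d$ have VC dimension $\Omega(dh\log h)$ for $d\ge4$. For $d\le3$ such unions only have dimension $O(h)$, see [5]. With cancellation in place of unions, two inputs suffice.

**Proposition 4.** *For $d\ge2$ and $h\ge4$, linear threshold networks with $d$ real inputs and one hidden layer of $h$ units have VC dimension $\Theta(dh\log h)$.*

*Proof.* The upper bound $O(dh\log h)$ is due to Baum and Haussler [3]. For the lower bound we stretch the coordinates exponentially, as in [5]. Let $K:=\lfloor h/2\rfloor$. For each $\nu\in[\lfloor d/2\rfloor]$ and $(a,b)\in S_K$, take the point with $x_{2\nu-1}=3^{-a}$, $x_{2\nu}=3^{-b}$ and all other coordinates zero. Given a labeling, choose $\pi_\nu,\rho_\nu$ by Lemma 2 for each $\nu$. For $i\in[K]$, the unit
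$$\sum_\nu\bigl(3^ix_{2\nu-1}+3^{\pi_\nu(i)}x_{2\nu}\bigr)\le2$$
fires at the point of $(\nu,a,b)$ exactly if $i\le a$ and $\pi_\nu(i)\le b$. Give these $K$ units the output weight $+1$, and give the corresponding units for the $\rho_\nu$ the weight $-1$. The weighted sum at that point is $F_{\pi_\nu}(a,b)-F_{\rho_\nu}(a,b)$, which is its label. So $\lfloor d/2\rfloor|S_K|=\Omega(dh\log h)$ points are shattered. $\square$

We return to a single tree. So far each split is worth between $\log d+\frac12\log\log d$ and $\log d+\log\log d$ objects, up to constants. For $N=1$ the smaller value is correct by Theorem 1. The reason is that most subsets of $[r]$ have one of only about $\sqrt r$ cardinalities, so that most positions of a chain are wasted. Several splits can avoid this waste by working on a common block. The following notion captures what they need.

**Definition 3.** A **$q$-base** of $[m]$ is a family of subsets of $[m]$ such that every subset of $[m]$ is a union of $q$ members, not necessarily distinct.

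The least *cardinality* of a $q$-base is an old subject, see [9]. Here its *width* matters. The obvious base consists of the power sets of $q$ equal parts of $[m]$. For fixed $q$ its width is of order $2^{m/q}m^{-1/2}$. We improve the exponent $-\frac12$ to almost $-1$.

We use Janson's inequality [14, Theorem 2.18] in the following form. Select the elements of a finite set independently, with arbitrary probabilities, and let $X$ count the members of a given set family that are selected completely. Then
$$\Pr[X=0]\le\exp(-\mu^2/\bar\Delta).$$
Here $\mu=\mathbb EX$, and $\bar\Delta$ is the sum, over all ordered pairs of intersecting members (equal ones included), of the probability that both are selected.

**Lemma 3 (Bases of Small Width).** *There is an absolute constant $C$ such that, for all integers $q\ge2$ and $m\ge q^C$, the set $[m]$ has a $q$-base of width at most $q^C\,2^{m/q}\,m^{2/q-1}$.*

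*Proof.* Put
$$\gamma:=\frac1{16q^2},\qquad\kappa:=\frac1{100q^3},\qquad\delta:=\frac{\kappa\gamma}2,\qquad n:=\frac{24q^2}\delta\,2^{m/q}m^{2/q-1}.$$
Since $1/\delta=3200q^5$, we can fix $C$ so large that $72q^3/\delta\le q^C$ and that $m\ge q^C$ implies
$$\delta m\ge q^2,\qquad(24m)^q2^{-\delta m}\le\frac1{2m},\qquad2^{m/(2q)}\le n\le2^m.\tag{1}$$
There are at most $(e/\gamma)^{\gamma m}\le2^{m/(2q)}\le n$ subsets with fewer than $\gamma m$ elements, and we put them all into the base. We show that $2qn$ further chains generate all other subsets. The width is then at most $3qn$, as required.

*Random chains.* Let $\omega:[m]\to\{0,\dots,m\}$ have independent values with $\Pr[\omega(g)\ge t]=2^{-t/m}$ for $t=0,\dots,m$. It defines the chain of the sets $\{g\mid\omega(g)<t\}$. Let $\mathcal D$ be the set of $a\in\mathbb Z^q$ with $\sum_ia_i=m$ and $|a_i-m/q|\le\delta m/q$ for all $i$. The first $q-1$ entries may be any integers within $\delta m/q^2$ of $m/q$, so
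$$|\mathcal D|\ge(\delta m/q^2)^{q-1}.\tag{2}$$

Fix $S\subseteq[m]$ with $|S|\ge\gamma m$, and draw $\omega_1,\dots,\omega_q$ independently. Given $a\in\mathcal D$, say that the index $i$ *covers* $g$ if $\omega_i(g)<a_i$. Let $U_a$ be the event that the set of covered elements is $S$. The elements are covered independently and with probability $\frac12$, so $\Pr[U_a]=2^{-m}$.

For $a,a'\in\mathcal D$, an element is covered under neither with probability $2^{-\sum_i\max(a_i,a_i')/m}=2^{-1-\|a-a'\|_1/(2m)}$. By inclusion and exclusion, it is covered under both with the same probability. Thus $\Pr[U_a\cap U_{a'}]=2^{-m-\|a-a'\|_1/2}$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, we obtain
$$\sum_{a,a'\in\mathcal D}\Pr[U_a\cap U_{a'}]\le6^q|\mathcal D|\,2^{-m}.\tag{3}$$

*Conditioning on some of the chains.* Fix $a\in\mathcal D$ and a nonempty proper subset $J$ of $[q]$. Write $\omega_J:=(\omega_i)_{i\in J}$, and put $x:=\sum_{i\in J}a_i/m$ and $p:=2^{1-x}-1$. Then
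$$\frac1{2q}\le x\le1-\frac1{2q},\qquad x\le\frac{|J|}q+\delta,\qquad p\ge(1-x)\ln2\ge\frac1{3q},\qquad1-p\ge x\ge\frac1{2q}.$$
For $g\in S$ let $Z_g:=1+p$ if some index in $J$ covers $g$, and $Z_g:=p$ otherwise. The product $Z_{a,J}:=\prod_{g\in S}Z_g$ depends only on $\omega_J$. The indices outside $J$ all miss a given element with probability $2^{x-1}=1/(1+p)$. Multiplying over the elements gives
$$\Pr[U_a\mid\omega_J]\le2^{(x-1)m}Z_{a,J}.\tag{4}$$

Conditioned on $U_a$, the $Z_g$ are independent, and $Z_g=p$ has probability $2\cdot2^{-x}(1-2^{x-1})=p$. So the conditional mean of $Z_g$ is $1$, and
$$\mathbb E\bigl[\sqrt{Z_g}\mid U_a\bigr]=1-\tfrac12\mathbb E\bigl[(\sqrt{Z_g}-1)^2\mid U_a\bigr]\le1-\tfrac12p(1-\sqrt p)^2\le1-\tfrac18p(1-p)^2\le2^{-\kappa}.$$
It follows that $\mathbb E[\sqrt{Z_{a,J}}\mid U_a]\le2^{-\kappa\gamma m}=2^{-2\delta m}$. By Markov's inequality, $\Pr[Z_{a,J}>2^{-2\delta m}\mid U_a]\le2^{-\delta m}$.

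Let $H_a$ be the part of $U_a$ on which $Z_{a,J}\le2^{-2\delta m}$ for all nonempty proper $J$, and let $H:=\bigcup_{a\in\mathcal D}H_a$. By (1) we have $\Pr[H_a]\ge2^{-m}(1-2^{q-\delta m})\ge2^{-m-1}$. The Cauchy–Schwarz inequality and (3) yield
$$\Pr[H]\ge\frac{(\sum_a\Pr[H_a])^2}{\sum_{a,a'}\Pr[U_a\cap U_{a'}]}\ge12^{-q}|\mathcal D|\,2^{-m}.\tag{5}$$
If $Z_{a,J}>2^{-2\delta m}$, then $\Pr[H_a\mid\omega_J]=0$. Otherwise (4) bounds this probability by $2^{-m}2^{(|J|/q-\delta)m}$. Summing over $a$ and using (5), we find for every value of $\omega_J$ that
$$\Pr[H\mid\omega_J]\le12^q\,2^{(|J|/q-\delta)m}\Pr[H].\tag{6}$$

*Selecting the chains.* Select each pair $(i,\omega)$ with $i\in[q]$ independently with probability $n\Pr[\omega]$. This is at most $1$, because $\Pr[\omega]\le2^{-m}$. The selection does not depend on $S$. Let $X$ count the tuples $(\omega_1,\dots,\omega_q)\in H$ for which all pairs $(i,\omega_i)$ are selected. If $X>0$, then $S$ is a union of $q$ members of selected chains. By (2) and (5),
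$$\mu=n^q\Pr[H]\ge2^q(q^2/\delta)\,m\ge2m.$$

Pairs of equal tuples contribute $\mu$ to $\bar\Delta$. By (6) and $n\ge2^{m/q}/m$, the pairs that agree exactly on a nonempty proper set $J$ contribute at most
$$\mu\,n^{q-|J|}\max_{\omega_J}\Pr[H\mid\omega_J]\le\mu^2\,12^q\,n^{-|J|}\,2^{(|J|/q-\delta)m}\le\mu^2(12m)^q2^{-\delta m}.$$
With (1) we obtain $\bar\Delta/\mu^2\le1/\mu+(24m)^q2^{-\delta m}\le1/m$. Hence $\Pr[X=0]\le e^{-m}$.

The probability that some $S$ fails is at most $(2/e)^m<\frac12$. The expected number of selected pairs is $qn$, so with probability at least $\frac12$ there are at most $2qn$ of them. Some selection therefore meets both requirements. $\square$

**Theorem 3 (VC Dimension of a Single Tree).** *For all $N\ge1$ and all $d$ larger than an absolute constant,*
$$-2\log\log d-O(N\log\log\log d)\ \le\ \operatorname{vc}(d,N,1)-N(\log d+\log\log d)\ \le\ 14N.$$
*In particular, $\operatorname{vc}(d,N,1)=N\log d+(1+o(1))N\log\log d$ as $N,d\to\infty$.*

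*Proof.* The upper bound is Proposition 2 with $T=1$. For $N=1$ the lower bound follows from Theorem 2, so let $N\ge2$. Put $Q:=\lceil\log\log d\rceil$ and $k:=\max(1,\lfloor N/Q\rfloor)$, and write $N=q_1+\dots+q_k$ with $2\le q_j<2Q$. Take disjoint sets $G_1,\dots,G_k$ of sizes
$$m_j:=\lfloor q_j\log d+(q_j-2)\log\log d-Cq_j\log q_j\rfloor.$$
For large $d$ we have $m_j\ge\log d\ge q_j^C$. By Lemma 3, $G_j$ has a $q_j$-base $\mathcal B_j$ of width at most $d\,((\log d)/m_j)^{1-2/q_j}\le d$. Let $\mathcal F$ consist of the sets
$$G_1\cup\dots\cup G_{j-1}\cup B\qquad\text{with } j\in[k],\ B\in\mathcal B_j.$$
For each $i$, the $i$-th chains of all the bases combine into one chain of $\mathcal F$. So $\mathcal F$ has width at most $d$.

Given a labeling, we build an $\mathcal F$-tree in which every left child is a leaf. Its splits come in $k$ stages. Stage $j$ uses $q_j$ members of $\mathcal B_j$ whose union is the set of objects of $G_j$ with label $(-1)^j$, and its leaves have the value $(-1)^j$. The last right leaf has the value $(-1)^{k+1}$.

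An object of $G_j$ fails all tests before stage $j$. If its label is $(-1)^j$, it reaches a leaf in stage $j$. Otherwise it reaches the first leaf of stage $j+1$, or the last leaf if $j=k$. It is labeled correctly in both cases. By Proposition 1,
$$\operatorname{vc}(d,N,1)\ge\sum_jm_j\ge N\log d+(N-2k)\log\log d-CN\log(2Q)-k.$$
The claim follows from $k\le N$ and $k\log\log d\le\log\log d+N$. $\square$

## 4 Small Case Study

We illustrate Proposition 3 with eight trees that have two splits each and use two features. Here $r=1$ and $K=4$. Each of the sixteen splits is responsible for one block object. In addition there are four crossing objects, one for each element of $S_4$. The table shows how the labeling $(+,-,+,+)$ of these four objects is produced. Permutations are written as lists of their values.

| $(a,b)\in S_4$ | $(1,2)$ | $(3,2)$ | $(2,1)$ | $(2,3)$ |
|---|---|---|---|---|
| $F_\pi$ for $\pi=1\,3\,4\,2$ | 1 | 1 | 1 | 2 |
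| $F_\rho$ for $\rho=4\,2\,1\,3$ | 0 | 2 | 0 | 1 |
| difference | $+1$ | $-1$ | $+1$ | $+1$ |

Changing the labels of the crossing objects changes none of the sixteen tests. It only changes which test on the first feature shares a tree with which test on the second. The forests shatter twenty objects in this way, whereas on a single feature they cannot shatter more than seventeen.

As a second example take a single tree on ten features, of any fixed shape with $N\ge2$ splits. Proposition 3 applies with $r=3$. If $uN$ points are shattered, then Lemma 1 gives $u\le\frac32+\log10+\log(e(u+1))$, and hence $u<10$. The VC dimension thus lies between $3N$ and $10N$, however large the tree is. In comparison, the closed-form condition $(14md)^N\ge2^m$, which [16] takes from [15], still allows $21N$ points at $N=1023$, and this factor grows without bound with $N$.

## 5 Discussion and Future Work

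Agnostic learning of a class of VC dimension $V$, to accuracy $\epsilon$ and with constant confidence, takes $\Theta(V/\epsilon^2)$ examples [2]. Theorem 2 therefore determines the distribution-free sample complexity of tree ensembles up to a constant factor. It also shows how capacity depends on the way a budget of $W$ splits is spent. One large tree has dimension $\Theta(W\log d)$, and so does a forest of $W$ trees with one split each. A forest of $W/2$ trees with two splits each has dimension $\Theta(W\log(dW))$.

Two finer questions remain open. We have not determined the constant in front of $(N-1)T\log T$, and only know that it lies between $\frac14$ and $1$. One factor of two is lost because half of the trees serve to cancel the other half. The other is lost in Lemma 2, and it resembles the gap that remains for hypercubes in the Bruhat order [8]. Moreover, the lower bound in Theorem 3 uses a path-like shape. For balanced shapes we only know that the coefficient of $N\log\log d$ lies between $\frac12$ and $1$.

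A further direction concerns the length of the chains. Our constructions use features with many different values, while implementations often round each feature to a bounded number of bins. This corresponds to covering a test family by short chains. The upper bounds remain valid in that setting, but they cannot stay tight for very large forests.

## 6 Conclusion

We used the correspondence between ordered features and chains of extents, which underlies the scaling dimension [12], to study the capacity of tree classifiers. That a member of a chain is determined by its cardinality removed the term $\log N$ from the known upper bound. A test family of small width, in which forests can store permutations, showed that the terms $\log d$ and $\log T$ are both needed.

Together these results give the VC dimension $\Theta(NT\log d+(N-1)T\log T)$ for every $d\ge2$, every tree shape and every number of trees, for majority votes as well as for boosted trees. For a single tree, bases of small width determine the first two terms of the asymptotic expansion.
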